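\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sh}{\sigma_{\mathrm h}}
\newcommand{\so}{\sigma_{\mathrm o}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\lb}{\lambda_{\mathrm b}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polylog}{polylog}

\title{Mild Over-parameterization Requires a Large Initialization:\\ A Nearly Tight Lower Bound for Shallow Univariate ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

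\begin{abstract}
Safran, Vardi and Lee proved that gradient flow (GF) on a shallow univariate ReLU network fits data labeled by a narrow teacher, at a width $k$ that does not depend on the sample size $n$. Their hidden layer is initialized at a scale $\sh$ that is polynomial in $n$. We show that for the logistic loss such a scale is unavoidable. For a teacher with four neurons and sign intervals of constant length, there are distributions on which GF needs $k\sh^2=\Omega(n)$, even in infinite time. At unit scale, the width must therefore be linear in the sample size. A polynomial lower bound persists when the density of the data is at most $2$. In terms of the distance $\gamma$ between the classes, the threshold is $k\sh^2\approx1/\gamma$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Many convergence guarantees for neural networks need a width that grows polynomially with the sample size, however simple the target is. A notable exception is due to Safran, Vardi and Lee \cite{SVL}. They consider univariate data labeled by a teacher of width $r$ whose sign intervals have length at least $\rho$. They prove that GF on a network of width $k=O(\log(r)/\rho)$ reaches zero loss, and that its limit direction has $O(r)$ linear regions. They call this regime \emph{mild} over-parameterization, as opposed to the \emph{extreme} regime $k>n$. Their lower bound on the width is $1.3r$.

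The guarantee needs hidden weights of standard deviation $\sh\gtrsim n^2\sqrt k$, whereas in one dimension the usual choice is a constant. The large scale keeps the breakpoints in place until the data are separated. One might expect that this is only a convenience, and that breakpoints which are free to move will go where they are needed.

We show that they can do the opposite. A narrow gap between the classes, together with a rare cluster, can drive every breakpoint out of an interval of constant length, and none ever returns. This happens even when the interval initially contains $\Omega(n)$ breakpoints and one would suffice.

After listing our contributions and the related work, we state the main theorem in Section~\ref{sec:prelim} and describe the construction in Section~\ref{sec:construction}. Section~\ref{sec:density} treats bounded densities, and Section~\ref{sec:upper} gives a matching upper bound. The proofs are in the appendices.

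\subsection*{Our contributions}
\begin{itemize}
\item With $r=4$ and constant $\rho$, we prove that GF can fail with high probability whenever $k\sh^2\le cn$ (Theorem~\ref{thm:main}). Its training and test errors are then $\Omega(1/(k\sh^2))$ at all large times, on every trajectory. At unit scale this raises the lower bound on the width from $1.3r$ to $\Omega(n)$.
\item When the density is also bounded by a constant, GF can fail with $k\sh^2\approx n^{1/42}$ (Theorem~\ref{thm:density}). Hence the polynomial dependence on $n$ in \cite[Theorem~3.1]{SVL} can be moved between the width and the scale, but cannot be removed.
\item We show that $k\sh^2=\tilde O(1/\gamma)$ suffices when the classes are at distance $\gamma$ (Theorem~\ref{thm:upper}). This matches our construction, in which $k\sh^2=\Omega(1/\gamma)$.
\end{itemize}

\subsection*{Related work}

\paragraph{Width requirements for classification.}
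Ji and Telgarsky \cite{JTb} showed that the width may be polylogarithmic in $n$ and polynomial in the inverse margin of the tangent kernel. Munteanu et al.\ \cite{MOSW} improved this dependence using a paired initialization, to nearly linear for inputs on a circle. They also proved a linear lower bound. It uses alternating labels that no narrower network can \emph{represent}, and their other lower bounds concern the network linearized at initialization. Our labels are represented by four neurons, and the initial features separate the sample. The obstruction is created by training.

\paragraph{Failure of gradient methods on univariate data.}
Holzm\"uller and Steinwart \cite{HS} showed that with zero initial biases, least-squares training can leave all breakpoints near the origin. Boursier and Flammarion \cite{BFb}, building on \cite{MBG}, showed that at a small initialization the neurons can align early and end at a spurious stationary point of the square loss, at any width. Like these works, we trap a network that is affine on part of the data. Our setting differs in two ways. We use the large, well-spread initializations for which lazy training \cite{COB} is expected to work. In addition, the network can push part of our sample to an infinite margin, so the trap is not a neighborhood of a finite stationary point. The effect of the scale on the motion of breakpoints was studied for regression in \cite{Wil}.

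\paragraph{Implicit bias in univariate networks.}
Once the loss is small enough, GF converges in direction to a KKT point of the maximum-margin problem \cite{LL,JTa}. Such points have $O(r)$ linear regions \cite{SVL}, and the global optima are characterized in \cite{BFa,Dra}. These results do not say whether the loss becomes small, which is our question.

\section{Preliminaries and main result}\label{sec:prelim}

\paragraph{Notations.}
We write $\sigma(z)=\max\{z,0\}$ and $\chi(z)=1/(1+e^{-z})$, and set $\sign(0)=-1$. Norms are Euclidean, and a dot denotes a time derivative.

\paragraph{Neural networks.}
A network of width $k$ with parameters $\theta=(w,b,v)$ computes
\[
f(x)=\sum_{j=1}^kv_j\sigma(w_jx+b_j).
\]
The breakpoint of neuron $j$ is $\beta_j=-b_j/w_j$.

\paragraph{Gradient flow.}
The empirical loss is $\cL(\theta)=\frac1n\sum_i\ell(y_if(x_i))$, where $\ell(z)=\log(1+e^{-z})$. A GF trajectory is a solution of $\dot\theta\in-\partial^\circ\cL(\theta)$, with $\partial^\circ$ the Clarke subdifferential. Trajectories need not be unique, and our statements cover all of them. We use two standard facts: $\dot\cL=-\|\dot\theta\|^2$ almost everywhere \cite{DDKL}, and each $w_j^2+b_j^2-v_j^2$ is conserved \cite{DHL}.

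\subsection{Assumptions}

\begin{assumption}[Network initialization]\label{asm:init}
The parameters are independent, with $w_j,b_j\sim\mathcal N(0,\sh^2)$ and $v_j\sim\mathcal N(0,\so^2)$, where $\sh\ge1$ and $\so\le1/(\sh\sqrt k\log k)$.
\end{assumption}

This range contains the scales used in \cite[Theorem~3.1]{SVL}. Up to the logarithm, it also contains the standard choice $\sh=1$, $\so=1/\sqrt k$. The next assumption is the one made in \cite{SVL}, with support radius $1$.

\begin{assumption}[Data distribution]\label{asm:data}
The inputs have a density that is supported on $[-1,1]$ and bounded by $C$. The labels are the sign of a network of width $r$. Each maximal subinterval of $[-1,1]$ on which this sign is constant has length at least $\rho$.
\end{assumption}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho_0>0$, and for every $\delta\in(0,1)$ there are $c,k_0>0$, such that the following holds. Under Assumption~\ref{asm:init}, suppose that
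\[
k\ge k_0\qquad\text{and}\qquad k\sh^2\le cn,
\]
and let $\gamma=\delta/(2k\sh^2)$. Then there is a distribution satisfying Assumption~\ref{asm:data} with $r=4$, $\rho=\rho_0$ and $C=n^{20}$, whose classes are at distance $\gamma$, with the following property. With probability at least $1-\delta$ over the initialization and a sample of size $n$, every GF trajectory satisfies
\[
\cL(\theta(t))\ge\gamma\quad\text{for all }t\ge0,
\]
and its training and test errors are at least $\gamma$ for all sufficiently large $t$.
\end{theorem}

On these distributions, the guarantee of \cite{SVL} asks for a width that depends only on $\delta$. With $\sh=1$, Theorem~\ref{thm:main} shows that width $\Omega(n)$ is needed to fit the sample. It also shows that width $\Omega(1/\varepsilon)$ is needed to guarantee limiting test error $\varepsilon$, however large the sample is.

\begin{remark}[Scope]
The lower bounds are worst-case: the distribution depends on $k$, $\sh$ and $n$, though not on the random initialization. They use the boundedness of $\ell'$, and we make no claim about the exponential loss, which \cite{SVL} also covers.
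\end{remark}

\section{Insufficient scale leads to a concave network}\label{sec:construction}

Let $d>0$ be a sufficiently small absolute constant, and put
\[
N=k\sh^2,\qquad \gamma=\frac{\delta}{2N},\qquad p=\frac{\gamma}{\sqrt d},\qquad \eta=n^{-20}.
\]
The distribution is uniform on each of five clusters:
\begin{center}
\begin{tabular}{lcc}
cluster & label & probability\\ \hline
$I_0=[-\eta,\eta]$ & $-1$ & $p$\\
$I_\pm=\pm[d-\eta,d]$ & $+1$ & $(1-p)/4$ each\\
$O_\pm=\pm[d+\gamma,d+\gamma+\eta]$ & $-1$ & $(1-p)/4$ each
\end{tabular}
\end{center}
Let $J$ be the convex hull of the clusters. For suitable constants $q_0,q_1,q_2$, the width-four teacher $q_0-2\sigma(q_1-x)-3\sigma(x+q_2)+2\sigma(x)$ changes sign exactly at $\pm d/2$ and $\pm(d+\gamma/2)$. Thus we may take $\rho_0=d/2$.

\begin{proposition}\label{prop:concave}
Fix $\delta$, and let $k\to\infty$ and $n/N\to\infty$. With probability at least $1-\delta/2-o(1)$, on every GF trajectory $f$ is concave on $J$ at all sufficiently large times.
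\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A concave function is positive on an interval, so it misclassifies all of $I_-$, all of $I_+$, or all of $I_0$. With probability $1-o(1)$, each of these holds at least a $p/2$ fraction of the sample. Both errors and the loss are then at least $(p/2)\log2\ge\gamma$. The loss is non-increasing, so its bound holds at all times.
\end{proof}

The proof of the proposition is in Appendix~\ref{app:main}. The idea is as follows. Separating $I_\pm$ from $O_\pm$ needs steep slopes. This demand makes every neuron with a breakpoint in $(-d,d)$ grow a negative output weight, at a rate of order $\gamma$. The rare cluster $I_0$ asks for positive output weights, but only at a rate $dp\ll\gamma$, so it loses. It does, however, push the breakpoints of negative neurons away from the origin, at a rate $p\gg\gamma$. All of them travel to $\pm d$ and stay there.

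It remains to show that no output weight later becomes positive in $(-d,d)$, and that no neuron enters from outside. The latter is delicate, because some outer breakpoints start within about $1/k$ of the data. All outer neurons that are active on the data respond to one vector $A\in\mathbb R^2$, the moments of the residual. We show that $A$ stays in a narrow cone that pushes them away. On a bounded horizon this follows from approximate mirror symmetry. Afterwards we exhibit an invariant region.

\section{A bounded density does not remove the dependence on $n$}\label{sec:density}

The scale required in \cite{SVL} grows with both $n$ and $C$, and $C$ is large in Theorem~\ref{thm:main}. The next theorem shows that the dependence on $n$ is necessary by itself.

\begin{theorem}\label{thm:density}
For every $\delta\in(0,1)$ there is $k_0$ such that the following holds. Under Assumption~\ref{asm:init}, let $k\ge k_0$, $\so\le1/(\sh k\log k)$ and $n=\lceil(k\sh^2)^{42}\rceil$. There is a distribution satisfying Assumption~\ref{asm:data} with $r=4$, $\rho=\rho_0$ and $C=2$ such that, with probability at least $1-\delta$, every GF trajectory misclassifies a training point at all sufficiently large times.
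\end{theorem}

The condition on $\so$ is implied by the one in \cite{SVL}. We have not optimized the exponent. The proof, in Appendix~\ref{app:density}, gives the five clusters a small total probability and places the rest on a distant interval, which soon stops influencing the flow.

\section{A matching upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds. Consider $n\ge2$ points in $[-1,1]$, labeled by a function with at most $r$ sign changes that are at least $\rho$ apart. Suppose that oppositely labeled points are at distance at least $\gamma$, where $\gamma\le\rho\le1$. Under Assumption~\ref{asm:init}, if
\[
k\ge C_0\frac{\log(2r/\delta)}{\rho}\qquad\text{and}\qquad k\sh^2\ge C_0\frac{\sqrt r\,\log^3(4n/\delta)}{\rho^2\gamma},
\]
then with probability at least $1-\delta$ every GF trajectory reaches $\cL\le\frac1{2n}$.
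\end{theorem}

The proof, in Appendix~\ref{app:upper}, is a lazy-training argument in the spirit of \cite{SVL,JTb}. By \cite[Theorem~4.2]{SVL}, the loss then tends to zero, and for a teacher of width $r$ the limit direction has $O(r)$ linear regions.

For constant $r,\rho,\delta$ and $n$ polynomial in $1/\gamma$, Theorems~\ref{thm:main} and~\ref{thm:upper} place the threshold for $k\sh^2$ at $\tilde\Theta(1/\gamma)$. If the density is bounded, then $\gamma=\Omega(1/n)$ with high constant probability, and the threshold lies between $n^{1/42}$ and $\tilde O(n)$. The exact exponent in that case remains open.

\appendix

\section{Proof of Proposition~\ref{prop:concave}}\label{app:main}

The symbols $O,\Omega,\Theta$ hide absolute constants that do not depend on $d$. Their starred versions may depend on $d$, $\delta$ and a horizon $\tau_*=\tau_*(d,\delta)$ chosen below. Terms $o(\cdot)$ refer to the limit in the proposition with these constants fixed. They are uniform over times, neurons and trajectories. Differential equations hold almost everywhere.

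\subsection{The initial configuration}

Write $u_j=(w_j,b_j)$ and $\tilde x=(x,1)$. We call the conserved quantity $c_j=\|u_j\|^2-v_j^2$ the \emph{weight} of neuron $j$. When $c_j>0$, define $s_j$ by
\[
\|u_j\|=\sqrt{c_j}\cosh s_j,\qquad v_j=-\sqrt{c_j}\sinh s_j .
\]
Thus $s_j>0$ means that the neuron is concave.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta/2-o(1)$, the following hold at time $0$.
\begin{enumerate}
\item[(G1)] The fraction of the sample in each cluster is $1+o(1)$ times its probability.
\item[(G2)] All $c_j$ are positive and $\max_j|s_j|=o(1)$. For some $\omega\to\infty$, each $\beta_j$ is at distance at least $\omega(s_j^2+k^{-3/2})$ from $\{0\}\cup\pm[d,d+\gamma]$.
\item[(G3)] Uniformly over arcs of the unit circle, the neurons with $u_j/\|u_j\|$ in an arc of length $l$ have total weight $N(l/\pi+o(1))$.
\item[(G4)] $f(\pm d)=o(1)$ and $f(0)\ge-o(1)$.
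\end{enumerate}
\end{lemma}

\begin{proof}
(G1) holds because $np\to\infty$. (G3) is the Glivenko--Cantelli theorem with weights. (G4) follows from $\mathbb Ef(x)^2\le k\so^2\sh^2\to0$.

For (G2), let $X_j=v_j^2/\|u_j\|^2$. Since $\|u_j\|^2$ is exponentially distributed and $\so^2/\sh^2\le1/(k\log^2k)$, we have $\sum_j\mathbb E\min\{1,X_j\}=O(1/\log k)$. In particular, $\max_j|s_j|=o(1)$ with probability $1-o(1)$. Each $\beta_j$ is standard Cauchy and independent of $X_j$. With $\omega=\sqrt{\log k}$, the distance condition therefore fails with probability at most $2k\gamma/\pi+o(1)\le\delta/2+o(1)$.
\end{proof}

The rest of the proof is deterministic and assumes (G1)--(G4).

\subsection{Equations of motion}

At time $0$, a neuron is either active on all of $J$, inactive on all of $J$, or \emph{inner}, meaning that $|\beta_j|<d$. Let $\cA$ be the first set and $\cI$ the third. The inactive neurons never move. For $j\in\cI$ let $o_j=\sign w_j$. Call $j$ \emph{outward} if $o_j\beta_j>0$, and \emph{inward} otherwise. Call it \emph{free} while $|\beta_j|<d-\eta$, and \emph{arrived} afterwards.

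Let $z_-$ and $z_+$ be the leftmost and rightmost positively labeled sample points. To avoid following breakpoints inside $I_\pm$, put $\hat\beta_j=\beta_j$ for a free neuron, and let $\hat\beta_j$ be the nearer of $z_\pm$ for an arrived one. Define
\[
a_j=\frac{c_j\sinh2s_j}{2\sqrt{1+\hat\beta_j^2}},\qquad P=(P_1,P_0)=\sum_{j\in\cA}v_ju_j,\qquad
\hat f(x)=P\cdot\tilde x-\sum_{j\in\cI}a_j\sigma\big(o_j(x-\hat\beta_j)\big).
\]
Let $F(x)=F_1x+F_0$ agree with $\hat f$ at $z_\pm$. We identify $F$ with $(F_1,F_0)$, and put $F_\pm=F(z_\pm)$ and $T=\hat f(0)-F_0$. On $O_\pm$ we have
\[
\hat f(x)=F(x)-S_\pm|x-z_\pm|,\qquad\text{where}\quad S_\pm=\sum_{j\in\cI}a_j\frac{|\hat\beta_j-z_\mp|}{z_+-z_-}.
\]
Define $E_\pm$ by letting $e^{-E_\pm}$ be the average of $e^{-S_\pm|x_i-z_\pm|}$ over $x_i\in O_\pm$. Then $E_\pm=(1+o(1))\gamma S_\pm$ and $\dot E_\pm=(1+o(1))\gamma\dot S_\pm$. Put $S=S_++S_-$ and $\Delta=|E_+-E_-|$.

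The residuals of $\hat f$ are $\mu_i=\frac{y_i}n\chi(-y_i\hat f(x_i))$. Let $\kappa_\pm$, $\lambda_\pm$ and $\lambda_0$ be the sums of $|\mu_i|$ over $I_\pm$, $O_\pm$ and $I_0$ respectively. Put $\kappa=\kappa_++\kappa_-$, $\lambda=\lambda_++\lambda_-$, and
\[
A=(A_1,A_0)=\sum_i\mu_i\tilde x_i,\quad \phi_\pm=\sum_{x_i\in O_\pm}|\mu_i||x_i-z_\pm|,\quad \phi=\frac{\phi_++\phi_-}2,\quad B=\frac A\phi,\quad \tau=\int_0^t\phi .
\]
Note that $\phi_\pm=(1+o(1))\gamma\lambda_\pm$.

\begin{definition}[Regularity]
Fix $\epsilon_0=o(1)$ that tends to zero sufficiently slowly. The trajectory is regular as long as the following hold.
\begin{enumerate}
\item[(R1)] The neurons of $\cA$ are active on $J$. Inner neurons have $\beta_j\in[z_-,z_+]\setminus I_0$ and $s_j\ge-\epsilon_0$. Free neurons have $s_j\le1$, and arrived neurons have $|\beta_j|\ge d-\eta$.
\item[(R2)] $\|A\|\le\epsilon_0\kappa$, $|F_\pm|\le2\log N$, $T\ge-\epsilon_0$ and $\Delta\le d^2$.
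\item[(R3)] Either $E_+\le6\log n$, or all inner breakpoints equal $z_\pm$ and $\|A\|\le3\phi$.
\end{enumerate}
\end{definition}

We will show that the trajectory is regular forever, and that eventually $s_j>0$ for all $j\in\cI$. This proves the proposition. Each phase below is a continuity argument: we assume a list of bounds up to some time, and show that none of them can be the first to fail.

\begin{lemma}\label{lem:res}
At regular times:
\begin{enumerate}
\item[(a)] $\lambda_\pm=(\frac14+o(1))\chi(F_\pm-E_\pm)$, $\kappa=\Theta(e^{-F_\pm})$, $\lambda+\lambda_0=O(\kappa)$ and $p/3\le\lambda_0\le2p$.
\item[(b)] $-o(1)\le F_\pm\le E_\pm+o(1)$, $F_\pm\le\log N+O_*(1)$ and $|F_+-F_-|\le\Delta+o(1)$.
\item[(c)] $\log(\phi_+/\phi_-)=-\vartheta(E_+-E_-)+o(1)$ for some positive $\vartheta=\Theta(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\gamma F_1=o(1)$. Also $\hat f=F_\pm+o(1)$ at the sample points in $I_\pm$, so $\kappa_\pm=(\frac14+o(1))\chi(-F_\pm)$. The formula for $\lambda_\pm$ is immediate if $S_\pm\le n^2$. Otherwise it follows from $\chi(z)\sim e^z$ as $z\to-\infty$.

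Since $A_0=\kappa-\lambda-\lambda_0=o(\kappa)$, we have $\lambda+\lambda_0=O(\kappa)$. Expanding $A$ in the basis $\tilde z_\pm$ now gives
\begin{equation}\label{eq:balance}
\kappa_\pm=\lambda_\pm+\lambda_0/2+o(\kappa).
\end{equation}
As $\lambda_0\le2p$, this implies $\chi(-F_\pm)=\chi(F_\pm-E_\pm)+o(1)$. By (R1), $E_\pm\ge-o(1)$, so $-o(1)\le F_\pm\le E_\pm+o(1)$. Then $\hat f\ge-o(1)$ on $I_0$, which gives $\lambda_0\ge p/3$.

Let $D=F_+-F_-$ and $D'=E_+-E_-$. Subtracting the two equations \eqref{eq:balance} gives
\[
\xi D+\xi'(D-D')=o(\kappa),
\]
where $\xi,\xi'>0$ are difference quotients of $\chi/4$. If $|D|>|D'|$, the two terms have the same sign. Then $\kappa_+-\kappa_-=o(\kappa)$, and so $D=o(1)$. Hence always $|D|\le\Delta+o(1)$. It follows that $\kappa=\Theta(e^{-F_\pm})$, and $\kappa=\Omega(p)$ gives the remaining bound in (b).

Finally, $\xi=\Theta(\kappa)$ and $\xi'=O(\kappa)$, and $D-D'=-\frac{\xi}{\xi+\xi'}D'+o(1)$. This gives (c), because $(\log\chi)'=\Theta(1)$ on $(-\infty,1]$.
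\end{proof}

\begin{lemma}\label{lem:motion}
At regular times, neurons $j\in\cA$ satisfy
\begin{equation}\label{eq:outer}
\dot u_j=v_j(A+o(\phi)),\qquad \dot v_j=u_j\cdot(A+o(\phi)).
\end{equation}
Inner neurons satisfy, with $G_j$ and $G_j'$ evaluated at $\beta_j$,
\begin{equation}\label{eq:inner}
\dot s_j=-\frac{G_j}{\sqrt{1+\beta_j^2}},\qquad
\dot\beta_j=-\tanh s_j\,\sqrt{1+\beta_j^2}\,\big((1+\beta_j^2)G_j'-\beta_jG_j\big),
\end{equation}
where
\begin{equation}\label{eq:force}
G_j(\beta)=-\phi-\frac{\beta}{2d}(\phi_+-\phi_-)+\frac{\lambda_0}2(d-|\beta|)+\frac{d-o_j\beta}{2d}(dA_0+o_jA_1)+o(\phi).
\end{equation}
If $E_+\le6\log n$, then \eqref{eq:force} holds on $[z_-,z_+]$, and may be differentiated on $\eta<|\beta|<d-\eta$ with error $o(\phi)$.
\end{lemma}

\begin{proof}
Let $\mu_i^\circ$ be the residuals of $f$. GF reads $\dot v_j=\sum_i\mu^\circ_i\sigma(u_j\cdot\tilde x_i)$ and $\dot u_j=v_j\sum_i\mu_i^\circ\sigma'(u_j\cdot\tilde x_i)\tilde x_i$. A change of variables gives \eqref{eq:inner} with
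\[
G_j(\beta)=\sum_i\mu_i^\circ\sigma(o_j(x_i-\beta)).
\]
At a sample point, $G_j'$ lies between the one-sided derivatives.

Suppose that $E_+\le6\log n$. Then $\sum_j|a_j|\le n^2$, and $\phi\ge n^{-8}$ by Lemma~\ref{lem:res}. Since $|f-\hat f|=O(\eta\sum_j|a_j|)$ on $J$, both $\eta$ and $\sum_i|\mu_i^\circ-\mu_i|$ are $o(\phi)$. This gives \eqref{eq:outer}. For $o_j=\pm1$ we have, up to $o(\phi)$,
\[
G_j(z_\pm)=-\phi_\pm,\qquad G_j(z_\mp)=-\phi_\mp+dA_0\pm A_1 .
\]
Moreover, $G_j''$ has mass $\mu_i^\circ$ at $x_i$. Solving with these boundary values gives \eqref{eq:force}. Indeed, the masses in $I_\pm$ lie within $\eta$ of the endpoints, so they contribute $O_*(\eta)$ to $G_j$, and to $G_j'$ away from the clusters.

In the second case of (R3), $f=\hat f$ on $J$ and $\eta\|A\|=o(\phi)$. Only the boundary values are then needed.
\end{proof}

Let $h_j=|z_{o_j}-\hat\beta_j|$, which vanishes for arrived outward neurons. Then
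\begin{equation}\label{eq:F}
F=P-\sum_{j\in\cI}a_jh_j\,e_j,\qquad e_j=\Big(\frac{o_j}{2d},\frac12\Big)+O_*(\eta),
\end{equation}
where the vector $e_j$ depends only on $o_j$. While all $s_j$ are $O_*(1)$, Lemma~\ref{lem:motion} gives
\begin{equation}\label{eq:Fdot}
\dot F=MA-\Gamma+o(N\phi),\qquad M=M^{\cA}+\sum_{j\in\cI}m_je_je_j^\top,\qquad M^{\cA}=\sum_{j\in\cA}(u_ju_j^\top+v_j^2I).
\end{equation}
Here $\Gamma=\sum_je_j\ddt(a_jh_j)$, with the derivatives computed from \eqref{eq:inner} and \eqref{eq:force} at $A=0$. The coefficient $m_j\ge0$ equals $w_j^2h_j^2+v_j^2(1+d^2)$ for a free neuron, and $c_j\cosh(2s_j)h_j^2/(1+d^2)$ for an arrived one.

The function $\hat f$ jumps when a neuron arrives. These jumps have total size $O(\eta N)$, and they will occur only while $\phi=\Theta(\gamma)$. They change $B$ by $o(1)$ in total, and we absorb them in the error terms.

\begin{lemma}\label{lem:A}
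At regular times, for some $H=\Theta(\kappa)$,
\begin{equation}\label{eq:Adot}
\dot A_0=-H\big[\dot F_0+O(d\Delta)\dot F_1+\cR\big],\qquad
\dot A_1=-Hd^2\big[\dot F_1+O(\Delta/d)\dot F_0+\cR\big],
\end{equation}
where $\cR$ denotes terms of size
\[
o\Big(\|\dot F\|+\sum_{j\ \mathrm{free}}(|\dot a_j|+|a_j\dot\beta_j|)\Big)+O_*\Big(\frac{\gamma\lambda}{\kappa}(|\dot S_+|+|\dot S_-|)\Big).
\]
If $\|A\|=O(\phi)$, the same equations hold with $\phi\dot B$ in place of $\dot A$.
\end{lemma}

\begin{proof}
We have $\dot A=-\frac1n\sum_i\chi'(\hat f(x_i))\,\tilde x_i\,\ddt\hat f(x_i)$. Let $H_\pm$ be the sum of $\chi'(\hat f(x_i))/n$ over $I_\pm\cup O_\pm$, and let $H=H_++H_-$. Since $\log\chi'$ is $1$-Lipschitz, Lemma~\ref{lem:res} gives $H_\pm=\Theta(\kappa)$ and $H_+/H_-=1+O(\Delta)+o(1)$. The corresponding sum over $I_0$ is $O(p\kappa)$, because $T\ge-\epsilon_0$.

Drop $I_0$, and on $I_\pm\cup O_\pm$ replace $x_i$ by $\pm d$ and $\ddt\hat f(x_i)$ by $\dot F_0\pm d\dot F_1$. This gives \eqref{eq:Adot}. The error is of the stated size, since $\hat f-F$ involves only free neurons on $[z_-,z_+]$ and equals $-S_\pm|x-z_\pm|$ on $O_\pm$. The last claim follows from $|\dot\phi/\phi|=O(\|\dot F\|+\gamma|\dot S_+|+\gamma|\dot S_-|)$ and $\phi=O(\gamma\lambda)$.
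\end{proof}

\begin{lemma}\label{lem:pin}
Suppose that the trajectory is regular, $\|A\|=O(\phi)$ and $|A_1|\le d\phi$. Then an arrived neuron with $s_j>0$ cannot leave $[z_-,-d+\eta]\cup[d-\eta,z_+]$. If also $E_\pm\ge4\log n$ and $s_j\ge1$, it reaches $z_\pm$ within time $O(n^{-18})$ and stays there.
\end{lemma}

\begin{proof}
By symmetry, consider the right end. Just to the right of $z_+$ we have $G_j'=(1+o(1))\lambda_++O(\phi)$ and $G_j=O(\phi)$. Since $\phi=o(\lambda_+)$, this gives $\dot\beta_j<0$. Just to the left of $d-\eta$ we have $G_j'=-\lambda_0/2+O(\gamma)$ and $G_j=O(\gamma)$. Since $\lambda_0\ge\gamma/(3\sqrt d)$, this gives $\dot\beta_j>0$.

If $E_\pm\ge4\log n$, then $\lambda=o(n^{-3})$ by Lemma~\ref{lem:res}. The single point $z_+$ has residual $\Omega(p/n)$, which exceeds $n^{-2}$. So $G_j'\le-n^{-2}/2$ on $[d-\eta,z_+)$, and the neuron moves right at speed $\Omega(n^{-2})$.
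\end{proof}

\subsection{The initial transient}

\begin{lemma}\label{lem:zero}
The trajectory is regular until $t_0=N^{-1/2}$, and $\int_0^{t_0}\|A\|=o(1/N)$. At time $t_0$ we have $B_1=o(1)$ and $B_0=\Theta(d^2)$.
\end{lemma}

\begin{proof}
By (G1), (G2) and (G4), $A(0)=o(1)$. Suppose that the trajectory is regular and that $\int_0^t\|A\|\le1/N$. Then each $s_j$ changes by $O_*(1/N)$, and the direction of $u_j$ by $O_*(|s_j|/N+N^{-2})$. By (G2), no breakpoint reaches a cluster. Also $E_\pm=o(1)$, so $F_\pm=o(1)$ and $\phi_\pm=(1+o(1))\gamma/8$.

By (G3), $M/N$ is within $o(1)$ of a diagonal matrix with entries $\Theta(1)$. Likewise $\Gamma_1=o(N\phi)$ and $\Gamma_0=\Theta(d^2N\phi)$. Equations \eqref{eq:Fdot} and \eqref{eq:Adot} give
\[
\|A(t)\|\le\|A(0)\|e^{-\Omega_*(Nt)}+O_*(\gamma).
\]
This proves the integral bound. It also shows that $T$ changes by $O_*(\|A(0)\|+N^{-1/2})$, so regularity persists. On $[t_0/2,t_0]$, each $A_l$ relaxes at rate $\Omega_*(N)$ towards $\Gamma_l/M_{ll}+o(\phi)$, which gives the last claim.
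\end{proof}

\subsection{The breakpoints leave the interval}

\begin{lemma}\label{lem:one}
For any constant $\tau_*\ge2$, the trajectory is regular until $\tau=\tau_*$, which happens in finite time. During this period, for $t\ge t_0$,
\[
B_1=o(1),\qquad \Delta=o(1),\qquad \Omega_*(1)\le B_0\le O(1).
\]
By $\tau=1$, every inner neuron has arrived and has $s_j=1+O(\sqrt d)$. With $\alpha=\int_0^tA_0$, every $j\in\cA$ satisfies
\begin{equation}\label{eq:boost}
(w_j,b_j,v_j)=\big(w_j(0),\,b_j(0)\cosh\alpha,\,b_j(0)\sinh\alpha\big)+o(\|u_j(0)\|).
\end{equation}
\end{lemma}

\begin{proof}
Measure the accumulated asymmetry by
\[
\epsilon(t)=o(1)+\int_{t_0}^t(|B_1|+\Delta)\phi,
\]
where the first term dominates all the $o(1)$ errors. Assume regularity, $0\le B_0\le C_1$ and $|B_1|\le d$, and assume that $\epsilon$ is below a small constant depending on $d,\delta,\tau_*$. The absolute constant $C_1$ is fixed in Step~2. Until then it enters only through error terms that vanish as $d\to0$ or $\epsilon\to0$.

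\emph{Step 1: migration.} As long as $\tau\le1$ and $\phi\ge\gamma/10$, equation \eqref{eq:force} gives $\dot s_j=\phi(1+O(\sqrt d))$ for all $j\in\cI$. The inner neurons have total weight $\Theta(dN)$, so $E_\pm=O(d)$. Lemma~\ref{lem:res} then gives $\phi=(1+O(d))\gamma/8$, so these estimates last until $\tau=1$. For a free neuron,
\begin{equation}\label{eq:speed}
\ddt|\beta_j|=\frac{\lambda_0}2\tanh s_j\,\big(1+O(\sqrt d)\big),\qquad\text{and}\qquad \frac{\lambda_0}{\phi}=\Theta(d^{-1/2}).
\end{equation}
It moves towards the origin only while $s_j<0$, and by at most $O_*(s_j(0)^2+N^{-2})$. By (G2), it does not reach $I_0$. It then moves away from the origin and arrives by $\tau=O(d^{3/4})$. By Lemma~\ref{lem:pin} it stays arrived, and from then on $\dot s_j=\phi(1+O(d))$.

Thus all $s_j$ and $E_\pm$ are $O_*(1)$, and $\phi=\Omega_*(\gamma)$. So $\tau$ reaches $\tau_*$ in finite time.

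Once all inner $s_j$ are nonnegative, $T\ge0$. Before that, $\tau=o(1)$, and
\[
\dot T=\tfrac12\sum_j\dot a_j(d-|\beta_j|)+o(N\phi)>0 .
\]
So the bound on $T$ persists.

\emph{Step 2: the size of $\Gamma_0/M_{00}$.} Gr\"onwall's inequality applied to \eqref{eq:outer} gives \eqref{eq:boost} with error $O_*(\epsilon)\|u_j(0)\|$. With (G3), it follows that $M_{11},M_{00}=\Omega(N)$. Also $M_{00}\ge\sum_{\cA}(b_j^2+v_j^2)\ge2P_0$.

In the sum defining $\Gamma_0$, we have $\dot a_j=c_j\cosh(2s_j)\phi(1+O(\sqrt d))$. A free neuron also contributes
\[
a_j\dot h_j=\mp\tfrac12c_j\tau^2\lambda_0\big(1+O(\sqrt d)\big)+o(c_j\phi),
\]
with the minus sign if it is outward. Here $\tau^2\lambda_0=O(d\phi)$. By \eqref{eq:speed}, the displacements of free neurons agree up to $O(d^{3/2})$. Hence, by (G3), the free outward neurons and the free inward neurons have the same total weight up to $O(d^{3/2}N)$. So $\sum_ja_j\dot h_j=O(d^{5/2}N\phi)$.

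Inward neurons have $h_j\ge d-\eta$, so $\sum_jc_jh_j=\Theta(d^2N)$. Therefore
\[
\Gamma_0=\Theta\Big(\phi\sum_jc_j\cosh(2s_j)h_j\Big).
\]
By $\cosh\le1+|\sinh|$, \eqref{eq:F} and $F_0=O(\log N)$, the last sum is $O(N+|P_0|)$. Thus $\Omega_*(1)\le\Gamma_0/(\phi M_{00})\le C_1/2$ for an absolute constant $C_1$, which we now fix.

\emph{Step 3: approximate symmetry.} We claim that
\begin{equation}\label{eq:sym}
\Delta=O_*(\epsilon),\qquad M_{01}=O_*(\epsilon N),\qquad \Gamma_1=O_*(\epsilon N\phi).
\end{equation}
For $M^{\cA}_{01}=\sum_{\cA}w_jb_j$, this follows from Step~2 and (G3).

For an inner neuron, let $(\bar s,\bar y)$ solve the equations for $(s_j,|\beta_j|)$ after deleting $A_1$, $\phi_+-\phi_-$ and the error term from \eqref{eq:force}. We keep the actual functions $\phi,\lambda_0,A_0$, and start from $(0,y^0)$ with $y^0=|\beta_j(0)|$. This reference solution depends only on $y^0$ and on whether the neuron is outward. In particular, mirror images have the same reference solution.

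During the migration period $\tau=O(d^{3/4})$, continue the reference solution past $\bar y=d$ by the same formulas. Then $\bar y$ is increasing and $O(d)$. In the variable $\tau$, the coefficients of the variational equation are $O(d^{-1/2})$. Hence
\begin{equation}\label{eq:spread}
\partial\bar y/\partial y^0=1+O(d^{1/4}).
\end{equation}
By Lemma~\ref{lem:res}(c) and Gr\"onwall's inequality, a free neuron is within $O_*(\epsilon)$ of its reference. Since $\bar y$ is increasing, $|\beta_j|=\min\{\bar y,d\}+O_*(\epsilon)$ also after arrival. The equation for $s_j$ is Lipschitz in $|\beta_j|$. So for all $\tau\le\tau_*$, the neuron is within $O_*(\epsilon)$ of the reference solution whose position is stopped at $d$.

The neuron and its reference can disagree about having arrived only if $|\bar y-d|=O_*(\epsilon)$. By \eqref{eq:spread} and (G3), such neurons have total weight $O_*(\epsilon N)$.

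Now consider $S_+-S_-$, the inner part of $M_{01}$, and $\Gamma_1/\phi$. Up to $o(N)$, and a term $O_*(\Delta N)$ in the last case, each is a sum of $c_j$ times a function of the state of neuron $j$. This function is bounded and odd under reflection. It is Lipschitz on free states and on arrived states. Replacing the states by their references changes the sum by $O_*(\epsilon N)$, and the resulting sum is $o(N)$ by (G3). As $\Delta=\gamma|S_+-S_-|+o(1)$, this proves \eqref{eq:sym}.

\emph{Step 4: closing the estimates.} Here $\cR=o(N\phi)$. By \eqref{eq:Fdot}, \eqref{eq:sym} and Lemma~\ref{lem:A},
\[
\dot B_1=-Hd^2\big[M_{11}B_1+O_*(\epsilon N)\big],\qquad
\dot B_0=-H\big[M_{00}B_0-\Gamma_0/\phi+O_*(\epsilon N)\big].
\]
Since $\epsilon$ is non-decreasing, the first equation gives $B_1=O_*(\epsilon)$. Thus $\mathrm d\epsilon/\mathrm d\tau=O_*(\epsilon)$, and $\epsilon=o(1)$. The second equation, with Step~2 and Lemma~\ref{lem:zero}, gives $\Omega_*(1)\le B_0<C_1$. In particular $\|A\|=O(\gamma\kappa)$. Together with Lemma~\ref{lem:res}(b), this shows that (R2) persists.

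\emph{Step 5: no neuron enters.} A neuron of $\cA$ has $b_j\ge d|w_j|$, so \eqref{eq:outer} gives $\dot v_j=\Omega_*(\phi\|u_j\|)$. While $v_j<0$, its direction therefore changes by $O_*(s_j(0)^2+N^{-2})$. By (G2), it stays active on $J$. Once $v_j\ge0$, for $x\in J$ we have
\[
\ddt\, u_j\cdot\tilde x=v_j(A_0+xA_1+o(\phi))\ge0 .\qedhere
\]
\end{proof}

\subsection{The breakpoints never return}

All inner neurons have now arrived. Let $a_\pm$ be the sum of $a_j$ over the inward neurons with $\hat\beta_j=z_\pm$. At that end, Lemma~\ref{lem:motion} gives
\begin{equation}\label{eq:late}
\sqrt{1+d^2}\,\dot s_j=\begin{cases}\phi_\pm+o(\phi)&\text{if $j$ is outward},\\ \phi_\pm-dA_0\pm A_1+o(\phi)&\text{if $j$ is inward}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:two}
If the constant $\tau_*$ is large enough, then from $\tau=\tau_*$ onwards the trajectory is regular and the following hold.
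\begin{enumerate}
\item[(T1)] $P_0\ge N$, and every $j\in\cA$ has $|w_j|\le db_j$ and $\frac12\le v_j/b_j\le2$.
\item[(T2)] Every $j\in\cI$ has $s_j\ge1/d$. Moreover, $E_\pm\ge1/d$ and $a_\pm\le d^2S_\pm$.
\item[(T3)] $\Delta\le d^2$.
\item[(T4)] $\frac12\le B_0\le2$ and $|B_1|\le d/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Entering the region.} For $1\le\tau\le\tau_*$, every inner neuron has $s_j\ge\tau/2$. Hence $E_\pm=\Omega(\delta de^{\tau})$, and $P_0=\Omega(d^2Ne^\tau)$ by \eqref{eq:F}. By \eqref{eq:boost}, $\alpha$ is then as large as we wish when $\tau$ is large. By \eqref{eq:late} and (G3), $a_\pm/S_\pm=O(e^{-d\alpha})$. Using \eqref{eq:boost} again, with $b_j(0)\ge d|w_j(0)|$, we can choose $\tau_*$ so that (T1)--(T3) hold strictly for $\tau\in[\tau_*-1,\tau_*]$.

Now assume (T1)--(T3), $B_0=O(1)$ and $|B_1|\le d/4$. By (T1),
\[
|P_1|\le dP_0,\qquad 2P_0\le M^{\cA}_{00}\le\tfrac52P_0,\qquad 0\le M^{\cA}_{11}\le3P_0,\qquad |M^{\cA}_{01}|\le2dP_0 .
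\]
Up to constant factors $1+o(1)$ multiplying $a_\pm$, equation \eqref{eq:F} reads
\[
F_0=P_0-d(a_++a_-),\qquad F_1=P_1+a_+-a_- .
\]
Since $\|F\|=o(P_0)$, we get $a_++a_-=(1+o(1))P_0/d$ and $|a_+-a_-|\le2dP_0$.

Next, $\dot a_j=2\coth(2s_j)a_j\dot s_j$, where $\coth(2s_j)=1+O(d^3)$ by (T2). By (T3), $\phi_\pm=\phi(1+O(d^2))$. Differentiating the formulas for $F$, and using \eqref{eq:outer} and \eqref{eq:late}, gives
\[
\frac{\dot F_0}{\phi P_0}=\bar m_0B_0-2+O(d),\qquad \frac{\dot F_1}{\phi P_0}=\bar m_1B_1+O(d),
\]
with $\bar m_0\in[2,\frac52]$ and $\bar m_1=\Theta(1/d)$.

We have $|\dot S_\pm|=O(S\phi)$. Lemma~\ref{lem:res} gives $\lambda/\kappa=O_*(\min\{1,N^2e^{-E_+}\})$, so $\gamma S\lambda/\kappa=O_*(\log N)$. Hence $\cR=o(\phi P_0)$, and Lemma~\ref{lem:A} becomes
\begin{equation}\label{eq:Blate}
\dot B_0=-HP_0\big[\bar m_0B_0-2+O(d)\big],\qquad \dot B_1=-Hd^2P_0\big[\bar m_1B_1+O(d)\big].
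\end{equation}
Since $HP_0/\phi\to\infty$, the first equation brings $B_0$ into $(\frac12,2)$ before $\tau=\tau_*$. So all four conditions hold at that time.

\emph{Invariance.} By \eqref{eq:Blate}, $\dot B$ points strictly inwards on the boundary of the box (T4).

For (T1), $P_0$ is increasing, and up to $o(\phi)$,
\[
\ddt\frac{w_j}{b_j}=\frac{v_j}{b_j}\Big(A_1-\frac{w_j}{b_j}A_0\Big),\qquad
\ddt\frac{v_j}{b_j}=\Big(1-\frac{v_j^2}{b_j^2}\Big)A_0+\frac{w_j}{b_j}A_1 .
\]
By (T4), both derivatives point strictly inwards at the endpoints of the allowed intervals. As in Step~5 above, these neurons stay active on $J$.

For (T2), equation \eqref{eq:late} shows that all $s_j$, and hence $E_\pm$, are increasing. Since $dA_0\mp A_1\ge d\phi/4$, at each end the inward $a_j$ have a smaller logarithmic derivative than the outward ones. So $a_\pm/S_\pm$ is decreasing.

For (T3), the inward neurons make up at most a $d^2$ fraction of $S_\pm$, and their growth rates differ from the outward ones by a factor $1+O(d)$. Thus
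\[
\dot E_\pm=\frac{2E_\pm\phi_\pm}{\sqrt{1+d^2}}\big(1+O(d^3)\big).
\]
Suppose that $E_+-E_-=d^2$. Then $E_+/E_-\le1+d^3$ by (T2), while $\phi_+/\phi_-\le1-\Omega(d^2)$ by Lemma~\ref{lem:res}(c). So $\dot E_+<\dot E_-$. The opposite case is symmetric.

Finally, (R1) persists by Lemma~\ref{lem:pin}. (R2) persists by (T3), (T4), Lemma~\ref{lem:res}(b) and $T=0$. For (R3), suppose that $E_+$ reaches $5\log n$. By Lemma~\ref{lem:pin}, all inner breakpoints equal $z_\pm$ after a further time $O(n^{-18})$. In that time $E_+$ changes by $o(1)$.
\end{proof}

Under (R1) and (T2), every neuron with a breakpoint in $J$ has $v_j<0$. Hence $f$ is concave on $J$ from $\tau=\tau_*$ onwards, which proves Proposition~\ref{prop:concave}.\qed

\section{Proof of Theorem~\ref{thm:density}}\label{app:density}

Take the five clusters with $\eta=N^{-40}$, and give them total probability $N^{-40}$. Spread the remaining probability uniformly over $[\frac12,1]$, where the teacher is negative. We call this part the \emph{bulk}. The density is at most $2$.

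With probability $1-o(1)$, the clusters receive $n'=(1+o(1))N^2$ points, and each of $I_\pm,O_\pm$ receives a fraction $\frac14+O(\log N/N)$ of these. Multiply the loss by $n/n'$, which only rescales time. We keep the notation of Appendix~\ref{app:main} for the cluster points, with $n'$ in place of $n$, and assume (G1)--(G4). Let $\lb$ be the sum of the absolute residuals in the bulk. By the assumption on $\so$, we may also assume that $\sqrt N\|v(0)\|=o(1)$.

We show that the bulk is negligible from time $t_1=\log^3N$ onwards.

\emph{Step 1: little motion before $t_1$.} Let $Z(t)=\int_0^t(\|A\|+\lb+p)$, and assume that $t\le t_1$ and $Z\le N^{-0.9}$. The derivation of \eqref{eq:force} shows that the gradient of $u\mapsto\sum_i\mu^\circ_i\sigma(u\cdot\tilde x_i)$ is $O_*(\dot Z)$ when the breakpoint avoids the clusters and the two narrow gaps. So each $s_j$ changes by $O_*(N^{-0.9})$, and each direction by $O_*(s_j(0)^2+N^{-1.8})$. Hence (G2) and (G3) persist.

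Consider the neurons with $w_j>0$ and $\beta_j\in(\frac14,\frac13)$. They support a fixed output vector $\bar v$ of norm $O(\log N/\sqrt N)$ whose network vanishes on $J$ and is at most $-50\log N$ on the bulk. Let $X=\cL-\log2-2N^{-10}$ and $U=\sqrt N\|v-\bar v\|$. Convexity of the loss in $v$ gives
\begin{equation}\label{eq:convex}
X\le\langle\nabla_v\cL,v-\bar v\rangle=-U\dot U/N .
\end{equation}
The function $f$ is $O(\sqrt N\|v\|)$-Lipschitz. Pairing the points of $I_\pm$ with those of $O_\pm$ therefore gives
\begin{equation}\label{eq:pair}
X\ge\Omega\big(\min\{1,F_+^2+F_-^2\}\big)-O_*(\log N+U)/N .
\end{equation}
Together these imply $U=O_*(\log N+t)$.

By \eqref{eq:convex}, $\|\dot\theta\|\ge X\sqrt N/U$, and $\dot X=-\|\dot\theta\|^2$. Hence $X\le\polylog(N)/N$ for $t\ge1$. Since $X(0)=O(N^{40})$, the path traveled while $X\ge1/N$ has length at most $\polylog(N)/\sqrt N$. The rest of the path up to $t_1$ obeys the same bound, by \eqref{eq:pair} and the Cauchy--Schwarz inequality.

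The neurons with $\beta_j\in(\frac14,\frac13)$ see only the bulk if $w_j>0$, and only the clusters if $w_j<0$. By (G3), this gives $\|\dot\theta\|=\Omega(\sqrt N(\|A\|+\lb))$. Thus $Z\le\polylog(N)/N$, and the assumption on $Z$ lasts until $t_1$.

We also have $F=O_*(\log N)$ for $t\le1$. For $1\le t\le t_1$, inequality \eqref{eq:pair} gives $F=o(1)$. Hence $A=o(1)$ and $\phi_\pm=(1+o(1))\gamma/8$ in that range.

\emph{Step 2: the state at $t_1$.} Let $\Phi(x)=(\sigma(u_j(0)\cdot\tilde x))_j$ and $\psi=\sum_i\Phi(x_i)\int_0^t\mu_i^\circ$. By Step~1, $\sqrt N\|v-\psi\|=o(1)$, and $f(x)=\langle\psi,\Phi(x)\rangle+o(1)$ on $[-1,1]$.

Let $\Pi$ be the orthogonal projection onto the complement of the span of $\Phi(z_\pm)$. Let $\psi^{\mathrm b}$ be the contribution of the bulk to $\psi$. By the derivation of \eqref{eq:force}, the contribution of the clusters is an element of that span plus a vector $\psi^{\mathrm i}$ supported on $\cI$, where
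\[
\psi_j^{\mathrm i}=-|w_j(0)|\big(\tau(1+O(\sqrt d))+O_*(1/N)\big).
\]
The Gram matrix of $\Phi(z_\pm)$ has eigenvalues $\Theta_*(N)$, and $F=O_*(\log N)$. Therefore
\begin{equation}\label{eq:proj}
\|\psi-\Pi\psi^{\mathrm i}-\Pi\psi^{\mathrm b}\|=O_*(\log N/\sqrt N).
\end{equation}
By (G3), the two numbers $\langle\psi^{\mathrm i},\Phi(z_\pm)\rangle$ are $O(d^2N\tau)$ and differ by $o(N\tau)$, both up to $O_*(1)$. So $\Pi\psi^{\mathrm i}-\psi^{\mathrm i}$ is a combination of $\Phi(z_\pm)$ with coefficients $O(d^2\tau)+O_*(1/N)$. For $x$ in the bulk, it follows that
\[
\langle\Pi\psi^{\mathrm i},\Phi(x)\rangle\le-\Omega(dN\tau)+O_*(1).
\]
With \eqref{eq:proj}, this yields
\[
\frac12\ddt\|\Pi\psi^{\mathrm b}\|^2\le\sum_{\text{bulk}}|\mu_i^\circ|\big(-f(x_i)+O_*(\log N)\big)\le O_*(\lb\log N)+N^{-5}.
\]
The last inequality treats the points with $f(x_i)<-50\log N$ separately.

The projection does not change the coordinates of neurons that are inactive on $J$. Hence $\|\Pi\psi^{\mathrm b}\|=\Omega(\sqrt N\int\lb)$. We conclude that $\int_0^{t_1}\lb=O_*(\log N/N)$, and that $v$ is within $O_*(\log N/\sqrt N)$ of $\Pi\psi^{\mathrm i}$.

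At time $t_1$ we have $N\tau=\Theta_*(\log^3N)$. Thus $S=\Theta(dN\tau)$ and $T>0$. Moreover, the neurons outside $\cI$ contribute $O(dS)$ to $f$ on the bulk. In particular, (G1)--(G4) hold at time $t_1$.

\emph{Step 3: the bulk stays negligible.} Restart the argument of Appendix~\ref{app:main} at $t_1$. Add the assumption that $f\le-c_0S$ on the bulk, for a small absolute constant $c_0$. Since $S=\Omega_*(\log^3N)$ and $\phi=\Omega(\gamma e^{-\gamma S})$, this gives
\[
\lb\le e^{-c_0S/2}\phi .
\]
So the bulk is absorbed in the $o(\phi)$ terms of Lemma~\ref{lem:motion}. After the transient, $\mathrm dS/\mathrm d\tau=\Omega(dN)$. Hence $\int\lb$ is smaller than every power of $1/N$. The neurons that are inactive on $J$ therefore stay inactive on $J$, and their output changes by $o(1)$. The lemmas of Appendix~\ref{app:main} now apply unchanged.

It remains to check the added assumption. The transient of Lemma~\ref{lem:zero} changes $f$ by $o(1)$. Afterwards $|A_1|\le dA_0$ and $\operatorname{tr}M^{\cA}=O(M_{00}^{\cA})$, so the output of $\cA$ on the bulk changes at rate $O(\dot P_0)$. By \eqref{eq:F}, the total change is $O(dS)+O(\log N)$.

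The outward neurons on the right carry a constant fraction of $S$. Until $\tau_*$ this follows from (G3), Step~1 of Lemma~\ref{lem:one} and \eqref{eq:late}. Afterwards it follows from (T2) and (T3). So the inner neurons contribute $-\Omega(S)$ on the bulk. For small $d$ we obtain $f\le-2c_0S$ there, and the assumption never fails.

Thus $f$ is eventually concave on $J$, and misclassifies one of $I_-,I_0,I_+$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{A separator near the initialization.} Let $\zeta_1<\zeta_2<\cdots$ be the midpoints of consecutive sample points with opposite labels. There are at most $r$ of them, and they are at least $\rho/2$ apart. Consider the windows $\zeta_l\pm[\rho/10,3\rho/20]$, and two more windows of length $\rho/20$ at $-3$ and $-5$.

A neuron has $w_j\in[\sh,2\sh]$ and a breakpoint in a given window with probability $\Omega(\rho)$. By Chernoff's bound, with probability at least $1-\delta/3$ every window has $2k'$ such neurons, where $k'=\Omega(\rho k)$. With probability at least $1-2\delta/3$, we also have $\|v(0)\|\le2$ and $\cL(\theta(0))\le6/\delta$.

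Let $D=c_0\rho\sh\sqrt{k'}$ for a small absolute constant $c_0$, and suppose that $\|\theta-\theta(0)\|\le D$. At most $k'$ neurons have moved by more than $c_0\rho\sh$. So each window retains $k'$ neurons that have $w_j\ge\sh/2$ and a breakpoint within $\rho/20$ of the window.

Choose one such neuron from each window. Define a continuous piecewise linear function $g$ as follows. It equals $\pm(x-\zeta_l)$ between the two chosen breakpoints around $\zeta_l$, with the sign matching the labels. It is linear between these pieces and constant beyond them. If the labels never change, take $g=y_1$. Then $y_ig(x_i)\ge\gamma/20$ for all $i$, and $g$ has slopes $O(1)$. So the chosen neurons represent $g$ on $[-1,1]$ with output weights $O(1/\sh)$.

Average over $k'$ disjoint choices and normalize. This gives a unit output vector with margin
\[
\bar\gamma=\Omega\big(\gamma\sh\sqrt{k'/r}\big)
\]
for the current hidden layer.

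\emph{The length of the path.} Let $Y(t)$ be the length of the path so far, and suppose that $Y\le D$ and $\cL\ge\frac1{2n}$. Put $q_i=y_if(x_i)$, $Q=\frac1n\sum_i|\ell'(q_i)|$, $\Lambda=\log(4n/\delta)$ and $V=\Lambda/\bar\gamma$.

The separator gives $\|\dot\theta\|\ge\bar\gamma Q$. Since $|\ell'|\ge\min\{\ell,1\}/2$, we have $Q\ge\frac1{4n}$. By Jensen's inequality and $|\ell'(q)|e^q\le1$,
\[
\frac12\ddt\|v\|^2=\frac1n\sum_i|\ell'(q_i)|q_i\le Q\log\frac1Q\le V\dot Y .
\]
Hence $\|v\|^2\le4+2VY$.

The separator scaled to norm $V$ has loss at most $\frac1{4n}\le\cL/2$. Convexity in $v$ then gives $\|\dot\theta\|\ge\cL/(2(\|v\|+V))$. Therefore
\[
\dot Y=\frac{-\dot\cL}{\|\dot\theta\|}\le-2(\|v\|+V)\,\ddt\log\cL .
\]
Integrating gives $Y=O(\Lambda(1+V+\sqrt{VY}))$, and so $Y=O(\Lambda+\Lambda^2V)$. For $C_0$ large enough, this is less than $D$. The trajectory thus stays in the ball as long as $\cL\ge\frac1{2n}$. Throughout that period $\dot\cL\le-(\bar\gamma/4n)^2$, so the period is finite.\qed

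\end{document}
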